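# Asynchronous Byzantine-Robust Decentralized Learning at the Optimal Breakdown Point via Monotone Relaying

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-convex learning on a graph of workers with heterogeneous data, some of whom are Byzantine. Let $\delta$ bound the Byzantine weight around each benign worker, let $\gamma$ be the spectral gap of the benign graph, and let $\zeta$ bound the heterogeneity. Yang and Ghaderi reach a squared gradient norm of $O(\delta\zeta^2/\gamma^2)$ when $\delta=O(\gamma^2)$ and communication is synchronous. We remove synchrony: the adversary may delay every message for an arbitrary finite time. For every $\delta<\gamma/2$, our method reaches $O(\delta^2\zeta^2/\gamma^2)$ at every benign worker, with a constant that depends only on the margin $1-2\delta/\gamma$. The threshold is optimal, and so is the order of the error, even among synchronous algorithms. The main tool is a monotone gossip circuit that tests global majorities through local messages and can be evaluated without waiting for any particular neighbor.

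## Introduction

In decentralized learning, workers train a shared model by exchanging messages with their neighbors. Two things make this difficult. Some workers may be Byzantine and send arbitrary messages. The benign workers also hold different data, so an unusual message is not evidence of an attack.

Yang and Ghaderi (2024) address both difficulties by combining decentralized stochastic gradient descent (DSGD) with a remove-then-clip (RTC) aggregator. For $R$ benign workers, gradient noise $\sigma$ and $\delta=O(\gamma^2)$, their main theorem bounds the average squared gradient norm over $T$ rounds by

$$
O\left(\frac{\delta\zeta^2}{\gamma^2}+\sqrt{\Big(\frac{\delta}{\gamma^2}+\frac1R\Big)\frac{\sigma^2}{T}}+\Big(\frac{\zeta}{\gamma T}\Big)^{2/3}+\Big(\frac{\sigma^{2/3}}{\gamma^{2/3}T}\Big)^{3/4}+\frac1T\right). \tag{1}
$$

This result assumes that all benign messages of a round arrive within that round. Without a known bound on delays, a worker cannot distinguish a slow benign neighbor from a silent Byzantine one. If it waits for everyone, it may wait forever. If it proceeds, the adversary chooses which benign neighbors it ignores.

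We show that this additional power changes neither the tolerable Byzantine weight nor the order of the limiting error. Our contributions are the following.

- We construct an asynchronous robust aggregator (ARA) for all $\delta<\gamma/2$. It needs no map of the network, signatures or shared randomness. Its error is independent of the dimension, and its running time is polylogarithmic in the number of workers.
- Under the assumptions of Yang and Ghaderi, but with arbitrary delays, we prove that DSGD-ARA has limiting error $O(\delta^2\zeta^2/\gamma^2)$. The coefficient $\delta/\gamma^2$ in the noise term of (1) also falls to $\delta/\gamma$.
- We show that the threshold and the order of the limiting error cannot be improved.

## Related Work

Bounds of the form (1) originate with He, Karimireddy, and Jaggi (2022), whose clipping radius depends on the unknown benign set. The strongest spectral guarantee we know is that of Gaucher, Dieuleveut, and Hendrikx (2025). They obtain robust gossip for $\delta<\gamma/4$ with an implementable rule, and for $\delta<\gamma/2$ with a rule that knows the benign set. They also show that $\gamma/2$ cannot be exceeded. Their bound on the squared bias of repeated gossip is of order $\delta/\gamma^2$ times the input variance when the benign Laplacian has norm of order one. These works are synchronous. They measure heterogeneity in mean square, a setting we cover in Corollary 1.

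Asynchronous Byzantine learning has been analyzed on complete graphs. El-Mhamdi et al. (2021) reduce it to averaging agreement, and our outer loop follows this idea. With $B$ Byzantine workers out of $n$, they obtain an order-optimal averaging constant for $n>6B$, and optimal resilience $n>3B$ through reliable broadcast. Farhadkhani et al. (2023) reduce the gradient cost. For scalar approximate agreement, the round-based method of Dolev et al. (1986) needs $n>5B$, while Abraham, Amit, and Dolev (2004) reach $n>3B$. Sakavalas, Tseng, and Vaidya (2020) treat incomplete graphs by flooding along the paths of a known topology. These scalar protocols place the output in the range of the benign inputs, which does not give the bias bound needed here. We know of no earlier asynchronous learning guarantee on general graphs up to the spectral threshold.

We use several existing ideas. Our trimming is a weighted form of the rule of LeBlanc et al. (2013). Our clipping stage smooths the total-variation penalty of Ben-Ameur, Bianchi, and Jakubowicz (2016) and Peng, Li, and Ling (2021). The tolerance of monotone iterations to delays is classical (Bertsekas and Tsitsiklis 1989), and Mazières (2015) builds quorums from local conditions. Our voting routine is echo-based crusader agreement (Bracha 1987; Abraham, Ben-David, and Yandamuri 2022). Mizrahi Erbes and Wattenhofer (2024) use related routines to halve an interval. The main new component is the test that replaces message counting in these protocols. It works on an unknown graph for all $\delta<\gamma/2$, and it certifies support from a fraction of the benign workers that depends only on the margin $1-2\delta/\gamma$.

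## Problem Formulation

### Network Model

The $n$ workers are the vertices of an undirected graph with weight matrix $W=[w_{ij}]$, and $\mathcal N_i$ is the set of neighbors of worker $i$. The benign and Byzantine sets are $\mathcal R$ and $\mathcal B$, with $R=|\mathcal R|$. Each worker knows its incident weights and the edge on which each message arrives. We number the assumptions as Yang and Ghaderi do.

**Assumption 1.** The subgraph induced by $\mathcal R$ is connected.

The network is *asynchronous*. The adversary assigns an arbitrary finite duration to every benign message and every stochastic gradient evaluation, and may reorder messages. Workers have no clocks.

For the analysis only, the longest such duration in an execution is one *time unit*, and other local computation is instantaneous. Benign workers perform finitely many of these actions in our algorithm, so the unit is well defined and a time bound implies termination. In a synchronous network, a time unit is one round.

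### Byzantine-Robust Decentralized Learning

The objective is

$$
f(x)=\frac1R\sum_{i\in\mathcal R}f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}F_i(x;\xi_i),\qquad x\in\mathbb R^d .
$$

All workers start at $x^0$, where $f(x^0)-\inf f\le\Delta$ for some $\Delta>0$. Stochastic gradients are unbiased, and each sample is independent of everything that precedes it. The next three assumptions hold for all $i\in\mathcal R$ and all $x$.

**Assumption 2.** The gradient $\nabla f_i$ is $L$-Lipschitz, with $L>0$.

**Assumption 3.** $\|\nabla F_i(x;\xi_i)-\nabla f_i(x)\|\le\sigma$.

**Assumption 4.** $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$.

**Assumption 5.** The set $\mathcal B$ does not change, and the adversary sees the entire history.

**Assumption 6.** The matrix $W$ is nonnegative, symmetric and doubly stochastic.

Let $\delta\ge\max_{i\in\mathcal R}\sum_{j\in\mathcal B}w_{ij}$. Let $\Lambda$ be the benign Laplacian, $(\Lambda y)_i=\sum_{j\in\mathcal R}w_{ij}(y_i-y_j)$, and let $\gamma\in(0,1]$ be a lower bound on its second smallest eigenvalue. The spectral gap of the Byzantine-free matrix $\widetilde W=I-\Lambda$ is such a bound. Define

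$$
\kappa=\delta/\gamma,\qquad \omega=1-2\kappa .
$$

For $y=(y_i)_{i\in\mathcal R}$, write $\bar y$ for the mean and

$$
\|y\|_R^2=\frac1R\sum_i\|y_i\|^2,\qquad S(y)=\|y-\bar y\|_R,\qquad Q(y)=\frac1R\sum_{\{i,j\}\subset\mathcal R}w_{ij}\|y_i-y_j\|^2 .
$$

For values in any Hilbert space,

$$
Q(y)=\langle y,\Lambda y\rangle_R\ge\gamma S(y)^2,\qquad \|\Lambda y\|_R^2\le2Q(y). \tag{2}
$$

### Preliminary: Aggregation in Incomplete Rounds

The usual asynchronous substitute for a round is an *incomplete round*. Worker $i$ sends its value $y_i$ with a round number, then waits until the neighbors it has not heard from have total weight at most $\delta$. It sets $z_j$ to the value received from $j$ minus $y_i$, and sets $z_j=0$ for unheard neighbors. Once all benign workers have entered a round, they all finish it within one time unit.

Memoryless rules of this kind cannot reach the threshold $\gamma/2$. Suppose that a rule uses only the values of the current round and never moves benign workers who all agree. Take five mutually adjacent workers with edge weights $\delta$, one of them Byzantine, so that $\gamma=4\delta$. Two benign workers hold $0$ and two hold $1$.

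The adversary echoes each receiver's value and delays one of the two opposite values. Each benign worker then sees a single dissenter. It would have the same view if the dissenter were Byzantine and all benign workers agreed, so it never moves. This is the familiar obstruction at $n=5B$.

## Proposed Robust Decentralized Learning Method: DSGD-ARA

ARA uses incomplete rounds when $\kappa\le1/16$, and monotone relaying when $1/16<\kappa<1/2$.

### Robust Aggregation via Monotone Relaying

Let $\mathrm{CLIP}(z,\tau)$ be the projection of $z$ onto the ball of radius $\tau$ about zero. For reals $(z_j)_{j\in\mathcal N_i}$, define

$$
\mathrm{TRIM}_i(z)=\int_0^\infty\Big[\Big(\sum_{j:z_j>u}w_{ij}-\delta\Big)_+-\Big(\sum_{j:z_j<-u}w_{ij}-\delta\Big)_+\Big]\,du .
$$

This is the weighted sum after up to $\delta$ weight has been removed from the largest positive terms, and likewise from the most negative terms. On vectors it acts coordinatewise.

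**The circuit.** Each worker has a flag $\phi_i\in\{0,1\}$. Set

$$
\lambda=\frac{\omega^2\gamma}{48},\qquad m_1=\Big\lceil\frac{\ln(40/\omega)}{\lambda}\Big\rceil,\qquad m=m_1+\Big\lceil\frac{\ln(8\sqrt n)}{\lambda}\Big\rceil .
$$

Starting from $p_i^0=0$, define levels $1,\dots,m$ by

$$
p_i^{t+1}=p_i^t+\frac{\omega}{12}\,\mathrm{TRIM}_i\big((p_{j\to i}^t-p_i^t)_j\big)+\frac\gamma4\,\phi_i(1-p_i^t)\,\mathbf 1\{t<m_1\}, \tag{3}
$$

rounding down to the grid $U=\{0,\frac1{8m},\dots,1\}$. Here $p^t_{j\to i}\in U$ is the value that $j$ reports for level $t$. Reports outside $U$ are ignored.

The test SOME *fires* at worker $i$ when $p_i^m\ge1/2$. The test MOST is its dual: apply (3) to the flags $1-\phi_i$, represent each value and report $p$ by $1-p$, and fire when the represented last value exceeds $1/2$.

**Monotone relaying.** Neither test is evaluated round by round. For every neighbor and level, a worker stores the largest report received so far, with default $0$. For MOST, this refers to the represented values. On joining a test, the worker computes and sends all its levels. Whenever a stored report increases or it raises its flag, it recomputes the levels and sends those that increased. Flags are never lowered.

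Workers buffer messages for routines they have not yet joined. They also keep serving routines from which they have already returned.

**The routine VOTE.** Each worker enters with a bit. For each $\beta\in\{0,1\}$, it has flags $\mathrm{echo}_\beta$ and $\mathrm{vote}_\beta$. It joins fresh tests SOME and MOST on $\mathrm{echo}_\beta$, and MOST on $\mathrm{vote}_\beta$. It then follows three rules.

1. Raise $\mathrm{echo}_\beta$ if the input is $\beta$, or when SOME$(\mathrm{echo}_\beta)$ fires.
2. *Approve* $\beta$ when MOST$(\mathrm{echo}_\beta)$ fires. Raise $\mathrm{vote}_\beta$ for the first approved bit only.
3. Return $\beta$ when MOST$(\mathrm{vote}_\beta)$ fires, or return $\bot$ when both bits are approved, whichever happens first.

**The routine AGREE.** Given a diameter bound $D$ and a precision $0<\nu\le D$, let $J=\lceil\log_2(2D\sqrt d/\nu)\rceil$. The worker holds a scalar $y$. For $D'=2D,D,\dots,2^{1-J}D$, and for each offset $o=0,D'/2,\dots,9D'/2$, it does the following.

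1. Find the point $g$ of $o+5D'\mathbb Z$ nearest to $y$.
2. Call VOTE with the bit $\mathbf 1\{y\ge g\}$.
3. If the result differs from that bit and $|y-g|\le D'$, set $y\leftarrow g$.

**Algorithm 1: ARA at benign worker $i$**

*Input:* a vector $a_i$. *Parameters:* $\zeta$, $D$, $\nu$ and an integer $b\ge1$.

1. Set $y_i\leftarrow a_i$.
2. If $\kappa\le1/16$:
   - For $t=0,\dots,b-1$, let $\eta_t=2/(t+2)$ and $\tau_t=16\eta_t\zeta/\gamma$. Perform an incomplete round and set
   $$y_i\leftarrow(1-\eta_t)\Big(y_i+\tfrac12\sum_{j\in\mathcal N_i}w_{ij}\,\mathrm{CLIP}(z_j,\tau_t)\Big)+\eta_ta_i. \tag{4}$$
   - For $m'=\lceil(86/\gamma)\ln(20D\sqrt{n/\gamma}/\nu)\rceil$ further incomplete rounds, set
   $$y_i\leftarrow y_i+\tfrac{1-4\kappa}{12}\,\mathrm{TRIM}_i(z). \tag{5}$$
3. Otherwise, for all coordinates in parallel:
   - For $k=1,\dots,J$, set $y_i\leftarrow\mathrm{AGREE}(y_i)$ and join two fresh SOME tests, *up* and *down*. Raise the up flag if $a_i\ge y_i$, and the down flag otherwise. Add $2^{-k}D$ to $y_i$ if up fires first, and subtract it if down fires first.
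   - Set $y_i\leftarrow\mathrm{AGREE}(y_i)$.
4. Return $y_i$.

**Algorithm 2: DSGD-ARA at benign worker $i$**

Start from $x_i^0=x^0$. For $k=0,\dots,N-1$:

1. Average $b$ fresh stochastic gradients at $x_i^k$ to obtain $a_i^k$.
2. Compute $y_i^k=\mathrm{ARA}(a_i^k)$.
3. Set $x_i^{k+1}=x_i^k-y_i^k/L$.

**Remark 1.** For $\kappa\le1/16$, a worker sends one vector per neighbor per round, as with RTC. For larger $\kappa$, each level of a test increases at most $8m$ times. A call to ARA then sends $O(dJ^2m^2)$ short messages along each benign edge.

**Remark 2.** ARA uses bounds on $\delta,\gamma,n,\zeta$ and the input diameter, whereas RTC uses only $\delta$. It uses no information about delays.

## Analysis of the Proposed DSGD-ARA Method

We state the guarantee for one aggregation and then the convergence theorem. All proofs are in the Appendix. Put

$$
C=200\,\omega^{-3}\ln(40/\omega).
$$

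Let $\ell=m'$ if $\kappa\le1/16$, and $\ell=41(J+1)^2m$ otherwise. In both cases,

$$
\ell=O\Big(\frac1{\omega^2\gamma}\log^3\frac{2ndD}{\omega\gamma\nu}\Big).
$$

**Lemma 1.** *Let Assumptions 1, 5 and 6 hold with $\delta<\gamma/2$. Suppose the benign inputs are $a_i=v_i+r_i$, where $\|v_i-v\|\le\zeta$ for some $v$ and $\zeta+\max_i\|r_i\|\le D/2$. If all benign workers enter ARA by time $t_0$, they all return by time $t_0+b+\ell$. Their outputs satisfy $\|y_i-y_j\|\le\nu$ and*

$$
\|y_i-\bar a\|\le16C\Big(\kappa\zeta+\sqrt\kappa\,\|r\|_R+\zeta\sqrt{\frac{\kappa}{\gamma b}}\Big)+\nu. \tag{6}
$$

The mean $\bar a$ includes every benign worker, even one that obtains its input after others have returned.

**Theorem 1.** *Let Assumptions 1–6 hold with $\delta<\gamma/2$. Given $T$, set*

$$
\Sigma^2=\Big(\frac\delta\gamma+\frac1R\Big)\sigma^2+\frac{\delta\zeta^2}{\gamma^2},\qquad \varepsilon=\sqrt{\frac{L\Delta}{T}} .
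$$

*Run Algorithm 2 with $\nu=\varepsilon/T$, $D=2(\zeta+\sigma+\varepsilon)$, $b=\ell+\lceil\Sigma/\varepsilon\rceil$ and $N=\lfloor T/(3b)\rfloor$, where $T$ is large enough that $N\ge1$. Under any attack and any delays, all benign workers finish by time $T$, their iterates satisfy $\|x_i^k-x_j^k\|\le\varepsilon/L$, and*

$$
\frac1N\sum_{k=0}^{N-1}\mathbb E\max_{i\in\mathcal R}\|\nabla f(x_i^k)\|^2\le O(C^2)\left(\frac{\delta^2\zeta^2}{\gamma^2}+\sqrt{\frac{L\Delta\,\Sigma^2}{T}}+\frac{L\Delta\,\ell}{T}\right). \tag{7}
$$

The factor $C$ is an absolute constant when, for example, $\delta\le0.49\gamma$. To compare with (1), treat $L$ and $\Delta$ as constants.

- The admissible Byzantine weight grows from $O(\gamma^2)$ to any value below $\gamma/2$.
- The limiting error is multiplied by $\delta$. The former limit $\delta\zeta^2/\gamma^2$ now appears only in a term that vanishes with $T$.
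- The bound holds at the worst benign worker, and for arbitrary delays.

Since $\sqrt{\delta\zeta^2/(\gamma^2T)}\le\delta\zeta^2/\gamma^2+1/T$, only the last term of (7) can exceed the order of (1). That term is $\widetilde O(1/(\gamma T))$, and it falls below the third term of (1) after $\widetilde O(1/(\gamma\zeta^2))$ time units.

**Corollary 1.** *Replace Assumption 4 by $\frac1R\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$. Run ARA with its parameter $\zeta$ set to zero and with $D=2(\sqrt n\,\zeta+\sigma+\varepsilon)$. Then Theorem 1 holds with $\Sigma^2=(\delta/\gamma+1/R)\sigma^2$ and with $\delta\zeta^2/\gamma$ as the first term of (7).*

Thus the limit $\delta\zeta^2/\gamma^2$ also improves under mean-square heterogeneity. The next theorem, proved by standard indistinguishability arguments, shows that both limits and the threshold are sharp in terms of $\delta$ and $\gamma$.

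**Theorem 2.** *The following hold even with synchronous rounds, exact gradients, a known graph and one-dimensional quadratic objectives.*

*(i) Let $\gamma\le1/2$ and let $\kappa\in(0,1/2)$ be rational. For every algorithm, there is an instance on which some benign output satisfies $\mathbb E\|\nabla f(x_i)\|^2\ge\delta^2\zeta^2/\gamma^2$. Under mean-square heterogeneity, the lower bound is $\delta\zeta^2/\gamma$.*

*(ii) Let $\gamma<1$, $\delta=\gamma/2$ and $\zeta>0$. No algorithm guarantees both $\mathbb E\|x_i-x_j\|\to0$ and $\limsup\mathbb E\|\nabla f(x_i)\|^2\le K$ for all benign outputs as $T\to\infty$, with a finite $K$ independent of $\Delta$.*

On quadratics, Theorem 1 gives both properties in (ii) when each worker outputs the average of its iterates. The theorem therefore cannot extend to $\delta=\gamma/2$. The lower bound $\Omega(\delta\zeta^2)$ quoted by Yang and Ghaderi concerns mean-square heterogeneity, so it does not conflict with (7).

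## Conclusion

Arbitrary delays leave the breakdown point of Byzantine-robust decentralized learning at $\delta=\gamma/2$. At any fixed margin below this point, they also leave the optimal limiting error at order $\delta^2\zeta^2/\gamma^2$. Our results are theoretical, and the constants are large. We do not claim that the vanishing terms of (7), or the dependence of $C$ on $\omega$, are optimal.

## Appendix: Proofs

### Trimmed Gossip

**Lemma 2.** *Let the benign workers hold scalars $y_j$. Suppose each benign worker $i$ uses $z_j=y_j-y_i$ for its benign neighbors, except for a set of weight at most $\delta'$ on which it uses $z_j=0$. Byzantine entries are arbitrary. Then $\mathrm{TRIM}_i(z)=-(\Lambda y)_i+e_i$, where, with $\theta=\delta+\delta'$,*

$$
\|e\|_R^2\le2\theta Q(y),\qquad e_i\ge-\theta\Big(\max_{j\in\mathcal R}y_j-y_i\Big).
$$

*The first bound also holds for vectors.*

*Proof.* For $u>0$, let $h(u)$ be the weight of the benign neighbors with $y_j-y_i>u$. The weight of $\{j:z_j>u\}$ lies in $[h(u)-\delta',h(u)+\delta]$. The first integrand in TRIM therefore lies between $h(u)-\min\{h(u),\theta\}$ and $h(u)$.

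Its integral thus falls short of $\sum_{j\in\mathcal R}w_{ij}(y_j-y_i)_+$ by an amount in $[0,A_i^+]$, where

$$
A_i^+=\int_0^\infty\min\{h(u),\theta\}\,du=\sum_{j\in\mathcal R}w'_j\,(y_j-y_i)_+ .
$$

The weights $0\le w_j'\le w_{ij}$ have total at most $\theta$ and are assigned to the largest differences first. The negative side gives an analogous quantity $A_i^-$, and so $-A_i^+\le e_i\le A_i^-$. This proves the second claim.

By Cauchy–Schwarz, both $(A_i^+)^2$ and $(A_i^-)^2$ are at most $\theta\sum_{j\in\mathcal R}w_{ij}(y_j-y_i)^2$. Averaging over $i$, and summing over coordinates for vectors, proves the first claim. ∎

**Lemma 3.** *Let $\mu\in(0,1]$ and $y'=y+\frac\mu{12}(-\Lambda y+e)$, where $\|e\|_R^2\le(1-\mu)\gamma Q(y)$. Then*

$$
S(y')\le\Big(1-\frac{\mu^2\gamma}{48}\Big)S(y),\qquad \|\bar y'-\bar y\|\le\frac{4\sqrt{1-\mu}}{\mu}\big(S(y)-S(y')\big).
$$

*Proof.* Write $\eta=\mu/12$, $S=S(y)$, $S'=S(y')$ and $Q=Q(y)$. If $S=0$, then $y'=y$. Otherwise, (2) gives

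$$
\langle y-\bar y,e\rangle_R\le\sqrt{1-\mu}\,Q\le(1-\mu/2)Q,\qquad \|-\Lambda y+e\|_R^2\le(\sqrt2+1)^2Q\le6Q .
$$

Hence $S'^2\le\|y'-\bar y\|_R^2\le S^2-\eta\mu Q+6\eta^2Q=S^2-\eta\mu Q/2$. It follows that

$$
S-S'\ge\frac{\eta\mu Q}{4S}\ge\frac{\eta\mu}4\sqrt{\gamma Q}\ge\frac{\eta\mu\gamma}{4}S .
$$

This is the first claim. The second follows by comparing the middle bound with $\|\bar y'-\bar y\|=\eta\|\bar e\|\le\eta\sqrt{(1-\mu)\gamma Q}$. ∎

### Proof of Lemma 1 for $\kappa\le1/16$

There are $b+m'$ incomplete rounds, which gives the time bound. Put $s=\|r\|_R$.

**One clipping step.** Drop the index $t$ and write (4) as

$$
y_i^+=(1-\eta)(y_i+c_i+e_i)+\eta a_i,\qquad c_i=\tfrac12\sum_{j\in\mathcal R}w_{ij}\,\mathrm{CLIP}(y_j-y_i,\tau).
$$

Byzantine neighbors and unheard neighbors each have weight at most $\delta$, so $\|e_i\|\le\delta\tau=16\kappa\eta\zeta$. Since $\bar c=0$, we have $\bar y^+-\bar a=(1-\eta)(\bar y-\bar a+\bar e)$. By induction, throughout this stage,

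$$
\|\bar y-\bar a\|\le16\kappa\zeta. \tag{8}
$$

Let $u_i=y_i-\bar y$, $M=\frac1R\sum_i\|u_i\|$ and $\psi(z)=\min\{\|z\|^2,\tau\|z\|\}$. Define

$$
\Psi=\frac1R\sum_{\{i,j\}\subset\mathcal R}w_{ij}\,\psi(y_i-y_j).
$$

Pairing the two ends of each edge gives $2\langle u,c\rangle_R=-\Psi$. Jensen's inequality and $\|\mathrm{CLIP}(z,\tau)\|^2\le\psi(z)$ give $\|c\|_R^2\le\Psi/2$. Moreover, $u+c=Pu$ for a doubly stochastic matrix $P$, because clipping multiplies each edge weight by a symmetric factor in $[0,1]$. Therefore

$$
\|u+c\|_R^2\le S(y)^2-\Psi/2,\qquad \frac1R\sum_i\|u_i+c_i\|\le M. \tag{9}
$$

**A lower bound on $\Psi$.** We use a theorem of Schoenberg (1938). If $g$ is continuous on $[0,\infty)$, $g(0)=0$ and $g'$ is completely monotone, then there is a map $\Phi$ from $\mathbb R^d$ into a Hilbert space with $\|\Phi(x)-\Phi(x')\|^2=g(\|x-x'\|^2)$.

This applies to $g(t)=\tau(\sqrt{\tau^2+t}-\tau)$, which satisfies $\tau(\|z\|-\tau)\le g(\|z\|^2)\le\psi(z)$. Applying (2) to the points $\Phi(y_i)$, and then the triangle inequality, yields

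$$
\Psi\ge\frac{\gamma}{2R^2}\sum_{i,j}\tau\big(\|y_i-y_j\|-\tau\big)\ge\frac{\gamma\tau}{2}(M-\tau). \tag{10}
$$

**Variance recursion.** Subtracting the common vector $(1-\eta)\bar y+\eta v$ from $y_i^+$ leaves

$$
(1-\eta)(u_i+c_i)+\eta r_i+\big[\eta(v_i-v)+(1-\eta)e_i\big].
$$

The bracket has norm at most $2\eta\zeta$, since $\kappa\le1/16$. Expanding the square and using convexity and (9), we obtain

$$
S(y^+)^2\le(1-\eta)\big[S(y)^2-\Psi/2+4\eta\zeta M\big]+\eta s^2+4\eta^2\zeta s+4\eta^2\zeta^2 .
$$

Because $\gamma\tau/4=4\eta\zeta$, inequality (10) cancels the term in $M$ and leaves $\gamma\tau^2/4=64\eta^2\zeta^2/\gamma$. With $4\zeta s\le s^2+4\zeta^2$, this gives

$$
S(y^+)^2\le(1-\eta)S(y)^2+2\eta s^2+72\eta^2\zeta^2/\gamma .
$$

For $\eta_t=2/(t+2)$, induction shows that $S^2\le2s^2+288\zeta^2/(\gamma(t+2))$ after $t\ge1$ steps. The value $S_b$ at the end of the stage therefore satisfies

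$$
S_b\le\sqrt2\,s+\frac{17\zeta}{\sqrt{\gamma b}}\le\frac{10D}{\sqrt\gamma}. \tag{11}
$$

**The trimming stage.** Lemma 2 with $\delta'=\delta$ shows that (5) satisfies Lemma 3 with $\mu=1-4\kappa\ge3/4$. By telescoping, the mean moves by at most $11\sqrt\kappa\,S_b$ in total.

Each step contracts $S$ by a factor of at most $1-\gamma/86$. After $m'$ steps, $\max_i\|y_i-\bar y\|\le\sqrt n\,S(y)\le\nu/2$. Together with (8) and (11), this proves the agreement bound and (6). ∎

### The Two Tests

A *synchronous run* of (3) has fixed flags, correct benign reports and arbitrary Byzantine reports in $U$.

**Lemma 4.** *The update (3) is nondecreasing in the flag, the worker's own value and every report, and it preserves $[0,1]$. Let $\alpha$ be the fraction of benign workers that are flagged in a synchronous run.*

*(a) If $\alpha\ge1/2$, SOME fires at every benign worker.*

*(b) If SOME fires at a benign worker, then $\alpha\ge C^{-2}$.*

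*Proof.* The function $\mathrm{TRIM}_i$ is nondecreasing and $w_{ij}$-Lipschitz in $z_j$. Since $\omega/12+\gamma/4\le1$, the update is nondecreasing in all real values and reports. It is also nondecreasing in the flag when $p_i^t\le1$. Evaluating it with all values and reports equal to $0$, and then to $1$, shows that it preserves $[0,1]$.

Lowering all values and reports by $c\ge0$ lowers the unrounded update by at most $c$. By induction, the rounded run lies between $p^t-t/(8m)$ and $p^t$, where $p$ now denotes the unrounded run with the same Byzantine reports. Rounding thus lowers the last level by at most $1/8$.

By Lemma 2 with $\delta'=0$, the trimming part of (3) satisfies Lemma 3 with $\mu=\omega$. The last $m-m_1$ levels contain only this part. Since $S(p^{m_1})\le1$,

$$
\max_i|p_i^m-\bar p^m|\le\sqrt n\,e^{-\lambda(m-m_1)}\le\tfrac18,\qquad |\bar p^m-\bar p^{m_1}|\le\tfrac4\omega S(p^{m_1}). \tag{12}
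$$

(a) Put $q^t=1-p^t$. For $t<m_1$, the second bound of Lemma 2 gives the entrywise inequality

$$
0\le q^{t+1}\le\Big(I-\frac\omega{12}H\Big)q^t,\qquad H=\Lambda+\frac{3\gamma}\omega\operatorname{diag}(\phi)-\delta I .
$$

We bound $H$ from below. For any vector $q$, let $X$ and $Y$ be the $\|\cdot\|_R$-norms of its flagged and unflagged parts. At most half of the workers are unflagged, so

$$
\bar q^{\,2}\le\big(X+Y/\sqrt2\big)^2\le(1+2/\omega)X^2+(1/2+\omega/4)Y^2 .
$$

Using (2) and $\delta=\gamma(1-\omega)/2$, we get

$$
\langle q,Hq\rangle_R\ge\gamma(X^2+Y^2-\bar q^{\,2})+\frac{3\gamma}{\omega}X^2-\delta(X^2+Y^2)\ge\frac{\omega\gamma}4\|q\|_R^2 .
$$

Also $\frac\omega{12}H\preceq(\frac\omega6+\frac\gamma4)I\preceq I$. Hence $\|q^{t+1}\|_R\le(1-\lambda)\|q^t\|_R$, and $\|q^{m_1}\|_R\le\omega/40$.

By (12), $\bar q^m\le(1+4/\omega)\,\omega/40\le1/8$, and every $p_i^m$ is at least $3/4$. The rounded values are at least $5/8$, so the test fires everywhere.

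(b) The potential $\bar p^t+\frac4\omega S(p^t)$ starts at zero. By Lemma 3, the trimming part of a step does not increase it. The flag term has $\|\cdot\|_R$-norm at most $\gamma\sqrt\alpha/4$, so it adds at most $5\gamma\sqrt\alpha/(4\omega)$ in each of $m_1$ steps.

If the test fires, (12) gives $\bar p^m\ge3/8$. Since $\gamma m_1\le49\,\omega^{-2}\ln(40/\omega)$, we conclude that

$$
\sqrt\alpha\ge\frac{3\omega}{10\gamma m_1}\ge\frac1C. \qquad ∎
$$

**Lemma 5.** *Under monotone relaying, every asynchronous execution has the following properties.*

*(a) When SOME fires at a benign worker, at least $R/C^2$ benign workers have raised their flags. When MOST fires, more than $R/2$ have.*

*(b) Suppose that by time $t_0$ all benign workers have joined a test, and that at least half of them (for SOME) or all of them (for MOST) have raised their flags. Then the test fires at every benign worker by time $t_0+m$.*

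*Proof.* First consider synchronous runs of MOST. If at most half of the benign workers are flagged, Lemma 4(a) for the complementary flags shows that MOST fires nowhere. If all are flagged, Lemma 4(b) shows that it fires everywhere.

Both circuits are monotone, so under relaying all values only increase. We compare the execution with two synchronous runs.

For (a), fix a moment. Take the synchronous run with the flags raised so far and all Byzantine reports equal to $1$. A stored benign report is either $0$ or a value previously held by its sender. By induction on the level, every current value is at most its counterpart in this run. A test that has fired therefore also fires in that run.

For (b), take the synchronous run with the flags raised by time $t_0$ and all Byzantine reports equal to $0$. We claim that from time $t_0+t$ onward, every benign value at level $t$ is at least its counterpart. This is clear for $t=0$. If it holds at level $t$, those values reach all benign neighbors within one time unit, and monotonicity gives the claim at level $t+1$. Taking $t=m$ finishes the proof. ∎

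### Voting and Agreement

**Lemma 6.** *Suppose that all benign workers enter the routine by time $t_0$.*

*(a) In VOTE, they all return by time $t_0+4m$. The outputs $0$ and $1$ do not both occur. If a worker's output differs from its input, both bits occur among the benign inputs.*

*(b) In AGREE, suppose the inputs span an interval of length at most $2D$. All workers return by time $t_0+40(J+1)m$. The outputs lie in that interval and differ by at most $h=2^{-J}D$.*

*Proof.* (a) By Lemma 5(a), the first benign worker to raise $\mathrm{echo}_\beta$ has input $\beta$. Every approved bit, and hence every returned bit, is therefore a benign input. An output $\bot$ requires both bits to be approved. This proves the last claim. Outputs $0$ and $1$ would require two disjoint sets of more than $R/2$ voters, which is impossible.

Some bit is the input of at least half of the benign workers. By Lemma 5(b), all echo it by time $t_0+m$, and all have voted by time $t_0+2m$. If the votes coincide, everyone returns by time $t_0+3m$.

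Otherwise each bit has been approved somewhere, so each has more than $R/2$ echoes. All workers then echo both bits by time $t_0+3m$ and approve both by time $t_0+4m$.

(b) Consider one offset, and suppose the entering values span an interval $I$ of length at most $D'$. If a worker moves to $g$, every entering value is within $2D'$ of $g$, so all workers chose the same grid point. By (a), both bits occur, and hence $g\in I$. The interval spanned by the values therefore never grows.

Now suppose that a point $g$ of this grid lies in $I$. Every worker is within $D'$ of it. If nobody outputs $0$, all workers below $g$ move to $g$. If nobody outputs $1$, all workers above $g$ move to $g$. In either case, $g$ is not interior to the new interval.

After the ten offsets, the interval has no interior point in $(D'/2)\mathbb Z$, so its length is at most $D'/2$. There are $J+1$ such halvings, each with ten calls to VOTE. ∎

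### Proof of Lemma 1 for $\kappa>1/16$

Fix a coordinate. Let $\bar a$ and $S$ be the mean and standard deviation of the benign inputs in that coordinate, and set $I=[\bar a-CS,\bar a+CS]$.

The first call to AGREE starts with spread at most $D$, and later calls start with spread at most $h+D\le2D$. Lemma 6 therefore applies to every call. In each iteration, one of the two tests is flagged by at least half of the benign workers, so everyone moves within $m$ further time units. The total time is at most $40(J+1)^2m+Jm\le\ell$.

We claim that after iteration $k$ every value is within $2^{-k}D+h$ of $I$. This holds for $k=0$, and AGREE preserves it.

Suppose worker $i$ moves up in iteration $k$. By Lemma 5(a), at least a fraction $C^{-2}$ of the benign workers satisfy $a_j\ge y_j\ge y_i-h$, where the $y$-values are those before the move. Chebyshev's inequality gives $y_i-h\le\bar a+CS$. The new value is thus at most $\max I+2^{-k}D+h$. By the induction hypothesis, it is at least

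$$
\min I-(2^{1-k}D+h)+2^{-k}D=\min I-2^{-k}D-h .
$$

A downward move is symmetric, which proves the claim.

The final values are within $2h$ of $I$ and within $h$ of each other. Combining the coordinates and using $2h\sqrt d\le\nu$, we obtain

$$
\|y_i-y_j\|\le\nu,\qquad \|y_i-\bar a\|\le C\,S(a)+\nu .
$$

Finally, $S(a)\le\zeta+\|r\|_R\le16\kappa\zeta+4\sqrt\kappa\,\|r\|_R$, because $\kappa>1/16$. This proves (6). ∎

### Proof of Theorem 1 and Corollary 1

**Termination and agreement.** We show by induction that all benign workers obtain $x_i^k$ by time $3bk$, and that $\|x_i^k-x_j^k\|\le k\nu/L\le\varepsilon/L$. Given this at step $k$, write

$$
v_i=\nabla f_i(\bar x^k),\qquad \chi_i=a_i^k-\nabla f_i(x_i^k),\qquad r_i=\nabla f_i(x_i^k)-\nabla f_i(\bar x^k)+\chi_i .
$$

Assumptions 2–4 give $\|v_i-\nabla f(\bar x^k)\|\le\zeta$ and $\|r_i\|\le\varepsilon+\sigma$. Lemma 1 therefore applies in every execution. Sampling and aggregation take at most $2b+\ell\le3b$ time units, and the disagreement grows by at most $\nu/L$. This completes the induction.

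**Gradient error.** List the $Rb$ benign samples of iteration $k$ in the order in which they are drawn. The identity of the next sampler and its query point are determined before the sample is drawn. The sampling errors thus form a martingale difference sequence, even though the delays are adaptive. By orthogonality,

$$
\mathbb E\|\chi\|_R^2\le\frac{\sigma^2}b,\qquad \mathbb E\|\bar\chi\|^2\le\frac{\sigma^2}{Rb}.
$$

We also have $\|r\|_R\le\varepsilon+\|\chi\|_R$ and $\|\bar a^k-\nabla f(\bar x^k)\|\le\varepsilon+\|\bar\chi\|$. Combining these bounds with (6) gives

$$
\mathbb E\|\bar y^k-\nabla f(\bar x^k)\|^2\le O(C^2)\Big(\kappa^2\zeta^2+\frac{\Sigma^2}b+\varepsilon^2\Big). \tag{13}
$$

**Descent.** Since $\bar x^{k+1}=\bar x^k-\bar y^k/L$, smoothness yields

$$
f(\bar x^{k+1})\le f(\bar x^k)-\frac1{2L}\|\nabla f(\bar x^k)\|^2+\frac1{2L}\|\bar y^k-\nabla f(\bar x^k)\|^2 .
$$

Sum over $k$, and use (13) and $\|\nabla f(x_i^k)\|\le\|\nabla f(\bar x^k)\|+\varepsilon$. The left side of (7) is then at most

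$$
\frac{4L\Delta}{N}+O(C^2)\Big(\kappa^2\zeta^2+\frac{\Sigma^2}{b}+\varepsilon^2\Big).
$$

Because $N\ge T/(6b)$, we have $L\Delta/N\le6b\varepsilon^2\le6(\ell+1)\varepsilon^2+6\Sigma\varepsilon$. Also $\Sigma^2/b\le\Sigma\varepsilon$. This proves (7).

For Corollary 1, take $v_i=\nabla f(\bar x^k)$ and add $\nabla f_i(\bar x^k)-\nabla f(\bar x^k)$ to $r_i$. The added family has mean zero, $\|\cdot\|_R$-norm at most $\zeta$, and entries of norm at most $\sqrt n\,\zeta$. Lemma 1 with radius zero gives (13) with $\kappa\zeta^2$ in place of $\kappa^2\zeta^2$ and with the stated $\Sigma$. The rest is unchanged. ∎

### Proof of Theorem 2

(i) Write $\kappa=k/R$. Take disjoint groups $G_0,G_+,G_-$ of sizes $R-k,k,k$. Join all pairs within $G_0\cup G_+$, and all pairs within $G_0\cup G_-$, by edges of weight $\gamma/R$. Put the remaining weight on the diagonal. Give $G_0$ the objective $Lx^2/2$, and give $G_\pm$ the objective $Lx^2/2\pm\zeta x$.

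In instance $\pm$, the benign set is $G_0\cup G_\pm$. The remaining group is Byzantine but runs the algorithm on its assigned objective. Both instances have gap $\gamma$, Byzantine weight $\kappa\gamma$ and heterogeneity at most $\zeta$, and their executions have the same distribution.

The two global gradients are $Lx\pm\kappa\zeta$, and the average of their squares is at least $\kappa^2\zeta^2$. A worker in $G_0$ therefore incurs the claimed error in one of the two instances.

For mean-square heterogeneity, replace $\zeta$ by $\zeta/\sqrt\kappa$ in the objectives. The gradient variance is then $(1-\kappa)\zeta^2$, and the error is at least $\kappa\zeta^2$.

(ii) We use the covering argument of Fischer, Lynch, and Merritt (1986). Take a triangle with edge weights $\gamma/2$ and one Byzantine worker. The benign pair has gap $\gamma$, and $\delta=\gamma/2$.

Suppose an algorithm has both properties. Arrange $6M$ processes in a ring, with process $k$ running the code of worker $k\bmod3$. Give it the objective $\frac L2(x-c_k)^2$, where $c_k$ is $\zeta/L$ times the ring distance from $k$ to $0$. Choose one $\Delta$ that is valid for all adjacent pairs.

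Each adjacent pair sees a legal execution on the triangle, in which the Byzantine worker simulates the rest of the ring. The outputs $X_k$ therefore satisfy

$$
\mathbb E|X_k-X_{k+1}|\to0,\qquad \limsup\mathbb E|X_k-c_k|\le(\sqrt K+\zeta)/L .
$$

Comparing processes $0$ and $3M$ gives $3M\zeta\le2(\sqrt K+\zeta)$, which fails for large $M$. ∎
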